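# Local convex hull density estimation in every dimension, and exact constants on an unknown support

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $n$ independent points of $\mathbb R^D$ whose density $f$ and support $S$ are both unknown. Aaron and Garrido showed that their local convex hull estimator has the minimax mean squared error rate at interior points when $D\le 7$. We prove that the same estimator has this rate in every dimension, with the leading constants of the uniform kernel estimator. We then turn to the boundary, for any Hölder smoothness and any ball-standard support. A trimmed estimator that does not use $S$ attains the exact moderate deviation exponent and the exact sup-norm constant of the problem in which $S$ is known. Finally, we show that the corresponding statement for the mean squared error is false.

## 1 Introduction

Kernel density estimators are biased near the boundary of the support, and most corrections require the support as an input. For known supports, Bertin, Klutchnikoff and Ouimet (2025) and Bertin and Klutchnikoff (2026) obtain pointwise minimax rates under weak geometric conditions. The first of these papers also discusses unknown convex supports under an integrated risk. Corrections that do not use the support include Cattaneo, Jansson and Ma (2020) on the line, and Berry and Sauer (2017) and Kohli et al. (2024) on smooth manifolds with boundary.

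Let $\mathbb X_n=\{X_1,\dots,X_n\}\subset\mathbb R^D$ be an iid sample. Write $B(x,r)$ for the closed ball, $|\cdot|$ for volume, and $\omega_D=|B(0,1)|$. Let $N_{x,r}$ be the number of observations in $B(x,r)$, let $C_{x,r}$ be their convex hull, and let $N^\partial_{x,r}$ be the number of them on $\partial C_{x,r}$. Building on Getz and Wilmers (2004) and Baldin and Reiss (2016), Aaron and Garrido (2023) introduced

$$\hat f_{r,A}(x)=\frac{N_{x,r}-N^\partial_{x,r}}{(n-N^\partial_{x,r})\,|C_{x,r}|}\ \mathbb I_{|C_{x,r}|\ge A\omega_Dr^D}\ \mathbb I_{N^\partial_{x,r}\le n/2}\tag{1}$$

and compared it with the uniform kernel estimator $f_r^*(x)=N_{x,r}/(n\omega_Dr^D)$. We refer throughout to the first version of their preprint; we have not seen its 2024 revision.

**Interior points.** At interior points, their Theorem 1 bounds the mean squared error of (1) by a multiple of

$$(nr^D)^{-1}+r^4+r^2(nr^D)^{-\frac4{D+1}}+r^3(nr^D)^{-\frac2{D+1}}.\tag{2}$$

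For $r\asymp n^{-1/(D+4)}$, this is the minimax rate $n^{-4/(D+4)}$ only when $D\le7$. Section 2 removes the last two terms of (2), without changing the estimator. These terms come from bounding the integral of a linear function over $B(x,r)\setminus C_{x,r}$ by the volume of that set. The law of the set is nearly symmetric, so the integral is much smaller.

**Up to the boundary.** Near the boundary, the same theorem gives the bound $(nr^D)^{-1}+r^2$ when $S$ is convex or satisfies a rolling ball condition. Section 3 asks whether ignorance of $S$ costs anything at all, even a constant factor. We assume only that $S$ is ball-standard, so its boundary may be fractal. There is no cost for moderate deviations (Theorem 2) or for the sup-norm (Theorem 3). For the mean squared error, the cost can exceed any given factor (Theorem 4).

Exact sup-norm constants on a known domain go back to Korostelev (1993) and to Donoho (1994), who related them to optimal recovery. See Korostelev and Nussbaum (1999) for densities, Bertin (2004) for several variables, and Gaïffas (2007) for random designs. A large deviation criterion was studied by Korostelev (1996). Our estimator combines Donoho's viewpoint with the trimmed squares of Rousseeuw (1984). We know of no earlier exact minimax constant for a density up to the boundary of an unknown multivariate support. Supports of lower dimension are not considered.

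Technical results are proved in Appendix A.

## 2 Interior points

### 2.1 Main Results

Fix positive constants $a,b,L_1,L_2$.

**Definition 1.** A density $f$ is *regular on $B(x,r)$* if $a\le f(x)\le b$ and, for $\|y\|\le r$,
$$|f(x+y)-f(x)|\le L_1\|y\|,\qquad |f(x+y)+f(x-y)-2f(x)|\le L_2\|y\|^2 .$$

This covers points 1 and 2 of Theorem 1 of Aaron and Garrido (2023), with $L_1$ and $L_2$ their bounds on the gradient and the Hessian.

**Theorem 1.** *Let $D\ge1$ and $A\in(0,1)$. There are $C$ and $r_1>0$, depending only on $D,A,a,b,L_1,L_2$, with the following property. If $f$ is regular on $B(x,r)$, $r\le r_1$ and $nr^D\ge1$, then*
$$\mathbb E\big(\hat f_{r,A}(x)-f^*_r(x)\big)^2\le C\Big((nr^D)^{-1-\frac2{D+1}}+r^4(nr^D)^{-\frac4{D+1}}\Big).$$

**Corollary 1.** *In every dimension:*

1. *Under the assumptions of Theorem 1,*
$$\mathbb E\big(\hat f_{r,A}(x)-f(x)\big)^2\le\Big(\frac{f(x)}{\omega_Dnr^D}+\frac{L_2^2r^4}4\Big)\Big(1+C(nr^D)^{-\frac1{D+1}}\Big).$$
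*For $r\asymp n^{-1/(D+4)}$ this is $O(n^{-4/(D+4)})$.*

2. *If $f$ is $\mathcal C^2$ near $x$, $f(x)>0$, $r\to0$ and $nr^D\to\infty$, then*
$$\mathbb E\big(\hat f_{r,A}(x)-f(x)\big)^2=\frac{f(x)}{\omega_Dnr^D}+\frac{r^4(\Delta f(x))^2}{4(D+2)^2}+o\Big(\frac1{nr^D}+r^4\Big).$$

The earlier bandwidth condition $nr^D/\ln n\to\infty$ is not needed.

### 2.2 Proofs

#### 2.2.1 Notations

Throughout the paper, $c$ and $C$ are positive constants that may change from line to line. Other notations introduced in proofs are local to their section.

Put $\nu=2/(D+1)$. Let $\mu$ be the uniform probability on $U=B(0,1)$. Condition on $N_{x,r}=k$ and rescale $B(x,r)$ to $U$. The observations in the ball become iid points $Z_1,\dots,Z_k$ with $\mu$-density $p$ proportional to $f(x+r\,\cdot)$. Extend them to an iid sequence.

Write $p=1+p_e+p_o$ with $p_e$ even and $p_o$ odd. For $r_1\le1$ small enough, regularity gives
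$$\tfrac12\le p\le2,\qquad\|p_o\|_\infty\le Cr,\qquad\|p_e\|_\infty\le Cr^2 .$$

Let $H_j$ be the convex hull of $Z_1,\dots,Z_j$, and put $M=\mu(U\setminus H_k)$ and $P_j=\int_{U\setminus H_j}p\,d\mu$. Almost surely, $V:=N^\partial_{x,r}$ is the number of $i\le k$ such that $Z_i$ lies outside the hull of the other $k-1$ points.

#### 2.2.2 Error decomposition

Set
$$\varepsilon_1=P_k-V/k,\qquad \varepsilon_2=M-P_k .$$
On the event $\{M\le1-A,\ V\le n/2\}$,
$$\frac{\hat f_{r,A}(x)}{f^*_r(x)}-1=\frac{\varepsilon_1+\varepsilon_2+(1-M)V/n}{(1-M)(1-V/n)} .$$
Off this event the left side is $-1$. In all cases, therefore,
$$\Big(\frac{\hat f_{r,A}(x)}{f^*_r(x)}-1\Big)^2\le C\Big(\varepsilon_1^2+\varepsilon_2^2+\frac{V^2}{n^2}+\mathbb I_{M>1-A}\Big).\tag{3}$$

#### 2.2.3 Bounds on $\varepsilon_1$ and $\varepsilon_2$

The first lemma uses exchangeability, in the manner of Efron (1965).

**Lemma 1.** *For $k\ge3$, $\mathbb EV^2\le Ck^{2-2\nu}$ and $\mathbb E\varepsilon_1^2\le Ck^{-1-\nu}$.*

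*Proof.* Put $s_j=\mathbb EP_j^2$ and $d_j=\mathbb E(P_j-P_{j+1})$. Proposition 1 gives $\mathbb EP_j\le Cj^{-\nu}$, $s_j\le Cj^{-2\nu}$ and $d_j\le Cj^{-1-\nu}$.

If two points are counted in $V$, both lie outside the hull of the remaining $k-2$ points. Hence
$$\mathbb EV^2\le k\,\mathbb EP_{k-1}+k^2s_{k-2},$$
which gives the first claim because $\nu\le1$.

Next, $Z_{k+1}\in H_k\setminus H_{k-1}$ implies $Z_k\notin H_{k-1}$. Thus
$$\mathbb E(VP_k)=k\,\mathbb P(Z_k\notin H_{k-1},\,Z_{k+1}\notin H_k)=k(s_{k-1}-d_{k-1}).$$
Since $s_k\le s_{k-1}$ and $s_{k-2}-s_{k-1}\le2d_{k-2}$, we get
$$\mathbb E\varepsilon_1^2\le s_k-2s_{k-1}+s_{k-2}+2d_{k-1}+\frac{\mathbb EP_{k-1}}k\le2d_{k-2}+2d_{k-1}+\frac{\mathbb EP_{k-1}}k .\qquad\square$$

The next lemma is the step that removes the restriction on $D$. The use of the Efron–Stein inequality for random polytopes is due to Reitzner (2003).

**Lemma 2.** *For $k\ge3$, $\mathbb E\varepsilon_2^2\le C(r^2k^{-1-\nu}+r^4k^{-2\nu})$.*

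*Proof.* For a finite set $\mathcal Z\subset U$, let $F(\mathcal Z)$ be the integral of $p_o\,d\mu$ over its convex hull. Put $F_k=F(\{Z_1,\dots,Z_k\})$. Since $\int p_o\,d\mu=0$,
$$\varepsilon_2=F_k-\int_{U\setminus H_k}p_e\,d\mu .$$
The last integral has second moment at most $Cr^4\,\mathbb EM^2\le Cr^4k^{-2\nu}$.

Let $\Delta(y)$ be the increase in the $\mu$-measure of the hull of $\mathcal Z$ when $y$ is added. Then $|F(\mathcal Z\cup\{y\})-F(\mathcal Z)|\le Cr\Delta(y)$. The Efron–Stein inequality and Proposition 1 give
$$\operatorname{Var}F_k\le k\,\mathbb E(F_k-F_{k-1})^2\le Cr^2k^{-1-\nu}.$$

For the mean, note that reflecting all $k$ points through the origin turns $F_k$ into $-F_k$. Reflect them one at a time. At each step, the other $k-1$ points form a set $\mathcal Z$ of independent points with densities at least $1/2$. The density of the reflected point changes by $-2p_o$, which has integral zero. So the expectation changes by
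$$2\Big|\int\mathbb E\big[F(\mathcal Z\cup\{y\})-F(\mathcal Z)\big]\,p_o(y)\,d\mu(y)\Big|\le Cr^2\int\mathbb E\Delta(y)\,d\mu(y)\le Cr^2k^{-1-\nu}.$$
Summing the $k$ steps gives $|\mathbb EF_k|\le Cr^2k^{-\nu}$. $\square$

#### 2.2.4 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Markov's inequality and Proposition 1 with $q=1+1/\nu$ give $\mathbb P(M>1-A)\le Ck^{-1-\nu}$. Put $\lambda=nr^D$. By (3) and Lemmas 1 and 2,
$$\mathbb E\big[(\hat f_{r,A}(x)-f^*_r(x))^2\mid N_{x,r}=k\big]\le\frac C{\lambda^2}\Big(k^{1-\nu}+r^4k^{2-2\nu}+\frac{k^{4-2\nu}}{n^2}\Big).$$
This also holds for $k\le2$, where $\hat f_{r,A}(x)=0$.

The variable $N_{x,r}$ is binomial with mean at most $C\lambda$, and $\lambda\ge1$. Hence $\mathbb EN_{x,r}^\alpha\le C\lambda^\alpha$ for $0\le\alpha\le4$. The unconditional expectation is therefore at most
$$C(\lambda^{-1-\nu}+r^4\lambda^{-2\nu}+r^{2D}\lambda^{-2\nu}).$$
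The third term is bounded by the second if $D\ge2$, and by the first if $D=1$. $\square$

*Proof of Corollary 1.* By Theorem 1, the two estimators are within $C\lambda^{-\nu/2}(\lambda^{-1}+r^4)^{1/2}$ of each other in $L^2$. The bias of $f_r^*(x)$ is at most $L_2r^2/2$ in absolute value. Its variance is at most $f(x)/(\omega_D\lambda)+Cr^2/\lambda$, and $r^2/\lambda\le\lambda^{-1/2}(\lambda^{-1}+r^4)$. The triangle inequality gives point 1.

In point 2, the bias of $f_r^*(x)$ is $r^2\Delta f(x)/(2(D+2))+o(r^2)$ and its variance is $(1+o(1))f(x)/(\omega_D\lambda)$. We conclude in the same way. $\square$

## 3 Density up to the boundary

### 3.1 Main Results

Our only geometric assumption is the ball-standardness of Aaron and Garrido (2023), without its connectedness requirement.

**Definition 2.** A closed set $S$ is *$(r_0,\delta)$-ball standard* if, for all $x\in S$ and $r\le r_0$, the set $S\cap B(x,r)$ contains a ball of radius $\delta r$.

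For $\beta>0$, write $\beta=m+\gamma$ with $m$ an integer and $\gamma\in(0,1]$. Put
$$[g]=\sup_{y\ne z}\frac{\|\nabla^mg(y)-\nabla^mg(z)\|_{op}}{\|y-z\|^\gamma},\qquad\Sigma=\{g\in\mathcal C^m(\mathbb R^D):[g]\le L\}.$$
A bounded Hessian corresponds to $\beta=2$.

**Definition 3.** The model $\mathcal M=\mathcal M(\beta,L,r_0,\delta,a,b)$ consists of the pairs $(S,f)$ such that $S$ is $(r_0,\delta)$-ball standard, $f\in\Sigma$, $0<a\le f\le b$ on $S$, and $\int_Sf=1$. The observations have density $f\,\mathbb I_S$.

The difficulty of estimating $f(x)$ to accuracy $t$ is measured by
$$I(x,t)=I_{S,f}(x,t)=\inf\Big\{\frac n{2f(x)}\int_Sg^2:\ g\in\Sigma,\ g(x)\ge t\Big\}.\tag{4}$$

We now define the estimator. Let $u=u_n\to\infty$ with $u=O(\ln n)$, and set
$$h=(u/n)^{\frac1{2\beta+D}},\qquad k=\lceil\ln\ln u\rceil,\qquad s=2^{-k}h,\qquad R=\ln k .$$
The half-open cubes of the grids $h\mathbb Z^D$ and $s\mathbb Z^D$ are called *blocks* and *cells* respectively. The *window* $W_x$ is the union of the blocks within distance $Rh$ of the block containing $x$. For a cell $Q$, let $Y_Q=\#(\mathbb X_n\cap Q)/(ns^D)$, and let $\bar g_Q$ be the average of $g$ over $Q$.

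For a vector $v=(v_Q)$ and $j\in\{1,2\}$, define
$$q^x_j(v)=\min_{\mathcal J}\ \frac{ns^D}2\sum_{Q\subset W_x,\ Y_Q>0,\ Q\notin\mathcal J}\frac{v_Q^2}{Y_Q},$$
where $\mathcal J$ ranges over the sets of at most $j2^{kD}/k$ cells. Put
$$\hat I(x,t)=\inf\{q_2^x(\bar g):g\in\Sigma,\ g(x)\ge t\}.$$
The estimator $T_t(x)$ is the half-sum of the infimum and the supremum of
$$\{g(x):\ g\in\Sigma,\ q_1^x(Y-\bar g)<\hat I(x,t)\},\tag{5}$$
and is $0$ if this set is empty. It uses $\beta$ and $L$, but none of $S,r_0,\delta,a,b$.

**Theorem 2.** *Let $t=t_n\asymp h^\beta$. Then $I(x,t)\asymp u$, and:*

1. *Uniformly in $(S,f)\in\mathcal M$ and $x\in S$,*
$$\mathbb P\big(|T_t(x)-f(x)|>t\big)\le\exp\big(-(1-o(1))\,I_{S,f}(x,t)\big).$$

2. *Fix an $(r_0,\delta)$-ball standard $S$ with $a<1/|S|<b$. Uniformly in $x\in S$, for every estimator $T$, even one that uses $S$, there is $f$ with $(S,f)\in\mathcal M$ and*
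$$\mathbb P\big(|T-f(x)|>t\big)\ge\exp\big(-(1+o(1))\,I_{S,f}(x,t)\big).$$

By the choice of $u$, this covers all accuracies with $n^{-\beta/(2\beta+D)}\ll t\lesssim(\ln n/n)^{\beta/(2\beta+D)}$.

For the sup-norm, take $u=\ln n$. Define $\tau_n=\tau_n(S,f)$ and $\hat\tau$ by
$$\int_Se^{-I(x,\tau_n)}dx=h^D,\qquad\hat\tau=\inf\Big\{t>0:\frac1n\sum_{i=1}^ne^{-\hat I(X_i,t)}\le h^D\Big\}.$$
We set $T_0=T_\infty=0$.

**Theorem 3.** *Uniformly on $\mathcal M$, $\tau_n\asymp(\ln n/n)^{\beta/(2\beta+D)}$. For every $\epsilon\in(0,1)$:*

1. *With $\hat t=(1+\epsilon)\hat\tau$,*
$$\inf_{(S,f)\in\mathcal M}\mathbb P\Big(\sup_{S}|T_{\hat t}-f|\le\hat t\le(1+2\epsilon)\tau_n(S,f)\Big)\to1 .$$

2. *For every $S$ as in point 2 of Theorem 2,*
$$\inf_T\ \sup_{f:\,(S,f)\in\mathcal M}\mathbb P\Big(\sup_S|T-f|>(1-\epsilon)\tau_n(S,f)\Big)\to1,$$
*where $T$ may use $S$.*

So a single estimator matches the known-support minimax constant on each such support. Point 1 also gives a confidence band over all of $S$.

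For smooth supports, $\tau_n$ has a simple equivalent. Let $\kappa_0$ and $\kappa_1$ be the infima of $\int_{\mathbb R^D}g^2$ and of $\int_{\{y_1\ge0\}}g^2$ over all $g$ with $[g]\le1$ and $g(0)\ge1$.

**Corollary 2.** *Fix $(S,f)\in\mathcal M$. Suppose that every point of $\partial S$ is touched by a ball inside $S$ and a ball outside $S$, both of a fixed radius. Then*
$$\tau_n\sim L^{\frac D{2\beta+D}}\left(\frac{2\ln n}{(2\beta+D)n}\max\Big\{\frac{D\max_Sf}{\kappa_0},\ \frac{(D-1)\max_{\partial S}f}{\kappa_1}\Big\}\right)^{\frac\beta{2\beta+D}}.$$

For $\beta=2$ the order is $(\ln n/n)^{2/(D+4)}$ in all dimensions. On such supports, Theorem 3 of Aaron and Garrido (2023) gives $n^{-1/(D+4)}$ for $D\le6$. For $\beta\le1$ the extremal function is $(1-\|y\|^\beta)_+$, so $\kappa_0=2\kappa_1=2\beta^2\omega_D/((D+\beta)(D+2\beta))$.

The last theorem shows that no such agreement holds at the scale $n^{-\beta/(2\beta+D)}$.

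**Theorem 4.** *Let $a<1<b$ and $r_0\le1/4$, and let $x$ be the centre of $[0,1]^D$. There is $C_0=C_0(D,\beta,L,b)$ with the following property. For every $K\ge1$ there are $\delta>0$ and, for large $n$, a finite family $\mathcal F_n\subset\mathcal M$ whose supports contain $x$, such that:*

1. *Every estimator $T$ satisfies $\max_{\mathcal F_n}\mathbb P\big(|T-f(x)|>Kn^{-\beta/(2\beta+D)}\big)\ge1/4$.*

2. *For each support $S$ in $\mathcal F_n$, some estimator $T_S$ satisfies $\mathbb E(T_S-f(x))^2\le C_0n^{-2\beta/(2\beta+D)}$ for all $f$ with $(S,f)\in\mathcal M$.*

The sequences $k$ and $R$ grow very slowly. The estimator $T_t$ serves to identify the asymptotic limits, and we make no claim about its practical performance.

### 3.2 Proofs

#### 3.2.1 Notations

Unless $S$ is fixed, constants and $o(1)$ terms are uniform in $(S,f)\in\mathcal M$, in $x\in S$, and in $t/h^\beta$ within a compact subset of $(0,\infty)$. We write $\mathcal E_E(g)=\frac n{2f(x)}\int_Eg^2$. Note that $nh^{2\beta+D}=u$.

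Call $g\in\Sigma$ *tame at $x$* if
$$\|\nabla^jg(y)\|\le C(h+\|y-x\|)^{\beta-j}\qquad(0\le j\le m,\ y\in\mathbb R^D).$$
For a tame $g$ and $y,z\in W_x$ with $\|y-z\|\le\sqrt Ds$,
$$|g(y)|\le CR^\beta h^\beta,\qquad|g(y)-g(z)|\le CR^\beta2^{-k(\beta\wedge1)}h^\beta .\tag{6}$$

Proposition 2 with $\ell=r_0$ and $E=S\cap B(x,r_0)$ bounds the derivatives of $f$ near $S$. Hence $f=(1+o(1))f(x)$ on $W_x$.

A cube is *full* if it is contained in $S$, and *mixed* if it meets both $S$ and its complement. By Proposition 4, for large $n$,
$$\#\{\text{mixed cells in }W_x\}\le CR^D2^{k(D-\eta_0)}\le2^{kD}/k .\tag{7}$$

Let $\Omega$ be the event that $\mathbb X_n\subset S$ and $|Y_Q-\bar f_Q|\le1/k$ for all full cells. We have $ns^D\ge n^c$, and there are at most $Cn$ full cells. Bernstein's inequality gives $\mathbb P(\Omega^c)\le\exp(-n^c)$. On $\Omega$, every occupied cell is full or mixed, and $Y_Q=(1+o(1))f(x)$ for the full cells of $W_x$.

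#### 3.2.2 Error decomposition

Let $g$ and $g'$ satisfy the constraints in (5). Discarding the cells discarded for either of them, and using convexity of the square, we get $q_2^x((\bar g-\bar g')/2)<\hat I(x,t)$. Since $(g-g')/2\in\Sigma$, this forces $g(x)-g'(x)<2t$. So the set (5) has diameter at most $2t$, and
$$q_1^x(Y-\bar f)<\hat I(x,t)\quad\Longrightarrow\quad|T_t(x)-f(x)|\le t .\tag{8}$$

#### 3.2.3 Bounds on $I$, $\hat I$ and $q_1$

**Lemma 3.** *Let $x\in S$ and $t\asymp h^\beta$.*

1. *$I(x,\cdot)$ is convex and nondecreasing, and $I(x,\rho v)\ge\rho^2I(x,v)$ for $\rho\ge1$. For small $v$, $I(x,v)\asymp nv^{2+D/\beta}$. In particular, $I(x,t)\asymp u$ and $I(x,(1+o(1))t)\sim I(x,t)$.*
2. *Every $g\in\Sigma$ with $\mathcal E_S(g)=O(u)$ is tame at $x$.*
3. *If $g$ is tame at $x$ and $g(x)\ge t$, then $\mathcal E_{S\cap B(x,Rh)}(g)\ge(1-o(1))I(x,t)$.*
4. *If $y\in S\cap B(x,s)$, then $I(y,t)\le(1+o(1))I(x,t)$.*

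*Points 1 to 3 use $f$ only through the number $f(x)\in[a,b]$. They remain true when $S$ is $\mathbb R^D$ or a half-space.*

*Proof.* 1. The first assertions hold because $\Sigma$ is convex and contains $0$. A smooth bump of height $v$ and radius $Cv^{1/\beta}$ gives the upper bound on $I(x,v)$. Proposition 2 with $E=S\cap B(x,\ell)$ gives $g(x)\le C(\ell^\beta+\ell^{-D/2}\|g\|_{L^2(S)})$, and the lower bound follows by taking $\ell=cv^{1/\beta}$. By convexity, $I(x,\cdot)$ is then $O(u/h^\beta)$-Lipschitz on $[0,2t]$.

2. Apply Proposition 2 with $\ell=h$ and $E=S\cap B(x,h)$.

3. Let $\chi$ be the cutoff of Proposition 3. Then $(1-o(1))\chi g$ is admissible in (4) at level $(1-o(1))t$, and point 1 applies.

4. A near-minimiser $g$ for $I(x,t)$ is tame by point 2. So $g(y)\ge(1-o(1))t$ by (6), and point 1 applies. $\square$

**Lemma 4.** *On $\Omega$, $\hat I(x,t)=(1+o(1))I(x,t)$ for all $x\in S$ and $t\asymp h^\beta$, with a deterministic bound on the $o(1)$ term.*

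*Proof.* For any $g$, discard the mixed cells, as (7) allows. Jensen's inequality on the full cells gives $q_2^x(\bar g)\le(1+o(1))\mathcal E_S(g)$. Hence $\hat I\le(1+o(1))I=O(u)$.

Conversely, take $g\in\Sigma$ with $g(x)\ge t$ and $q_2^x(\bar g)\le\hat I+1$. Let $F$ be the union of the full cells of $W_x$ that are not discarded in $q_2^x(\bar g)$. Viewing $\bar g$ as a step function, we have
$$|(S\cap W_x)\setminus F|\le3h^D/k,\qquad\mathcal E_F(\bar g)\le(1+o(1))(\hat I+1)=O(u).$$
The cells of $F$ contained in $B(x,h)$ have total volume at least $|S\cap B(x,h/2)|-3h^D/k\ge ch^D$. By the last part of Proposition 2, $g$ is tame.

Now use the identity $\int_Qg^2=\int_Q\bar g^2+\int_Q(g-\bar g)^2$ together with (6):
$$\mathcal E_{S\cap W_x}(g)\le\mathcal E_F(\bar g)+Cu\Big(R^{2\beta+D}4^{-k(\beta\wedge1)}+\frac{R^{2\beta}}k\Big)\le\hat I+o(u).$$
By point 3 of Lemma 3, the left side is at least $(1-o(1))I$. $\square$

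**Lemma 5.** *For $v\asymp u$, $\ \mathbb P\big(\Omega\cap\{q_1^x(Y-\bar f)\ge v\}\big)\le\exp(-(1-o(1))v)$.*

*Proof.* Let $Z$ have coordinates $Z_Q=(ns^D/f(x))^{1/2}(Y_Q-\bar f_Q)$, indexed by the $d\le CR^D2^{kD}$ full cells of $W_x$. On $\Omega$, discarding the mixed cells gives $q_1^x(Y-\bar f)\le(1+o(1))\|Z\|^2/2$.

For a unit vector $\theta$, the variable $\langle\theta,Z\rangle$ is a sum of $n$ independent centred terms bounded by $C(ns^D)^{-1/2}\le Cn^{-c}$. Its variance is at most $\sum_Q\theta_Q^2\bar f_Q/f(x)=1+o(1)$. For $z\asymp\sqrt u$, Bernstein's inequality gives
$$\mathbb P(\langle\theta,Z\rangle\ge z)\le\exp(-(1-o(1))z^2/2).$$
The unit sphere has a $(1/k)$-net with at most $(3k)^d=e^{o(u)}$ points. The maximum of $\langle\theta,Z\rangle$ over this net is at least $(1-1/k)\|Z\|$. A union bound finishes the proof. $\square$

The lower bounds use the following perturbations.

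**Lemma 6.** *For $x\in S$ and $t\asymp h^\beta$, there is $g\in\Sigma$ supported in $B(x,R^2h)$ such that*
$$g(x)>t,\qquad\int_Sg=0,\qquad\|g\|_\infty=o(1),\qquad\mathcal E_S(g)\le(1+o(1))I(x,t).$$

*Proof.* Take a near-minimiser $g_0$ of (4) at level $(1+(\ln R)^{-1/2})t$. It is tame. Put $g_1=\chi g_0$, with $\chi$ from Proposition 3. By Cauchy–Schwarz, $|\int_Sg_1|\le CR^{D/2}h^{\beta+D}$.

Let $\psi\ge0$ be a fixed smooth bump, rescaled to be supported in $B(x,R^2h)$ and equal to $1$ on $B(x,R^2h/2)$. Then $\int_S\psi\ge c(R^2h)^D$, so $\alpha=\int_Sg_1/\int_S\psi$ satisfies $|\alpha|\le CR^{-3D/2}h^\beta$. It follows that $[\alpha\psi]\le C/R$ and $\mathcal E_S(\alpha\psi)\le CuR^{-D}$. The function $g=(1-C'/\ln R)(g_1-\alpha\psi)$, with $C'$ large, has all the stated properties. $\square$

We also need a standard bound on the affinity of two product measures. Let $P_0$ be a probability, and let $dP_\pm=(1\pm\xi)dP_0$ with $\mathbb E_0\xi=0$ and $\|\xi\|_\infty=o(1)$. If $N\,\mathbb E_0\xi^2/2\le(1+o(1))v$ and $v\to\infty$, then
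$$\int\min(dP_+^{\otimes N},dP_-^{\otimes N})\ge\exp(-(1+o(1))v).\tag{9}$$
Indeed, under $P_0^{\otimes N}$ both log-likelihood ratios have mean at least $-(1+o(1))v$ and variance $O(v)$. By Chebyshev's inequality, with probability at least $1/2$ both are within $v^{2/3}$ of their means.

#### 3.2.4 Proof of the Theorems and of Corollary 2

**Proof of Theorem 2.** Point 1 follows from (8), Lemmas 4 and 5, and $\mathbb P(\Omega^c)\le\exp(-n^c)$.

For point 2, let $f_0=1/|S|$ and take $g$ from Lemma 6 for $(S,f_0)$. For large $n$, both pairs $(S,f_0\pm g)$ are in $\mathcal M$, and $I_{S,f_0\pm g}\sim I_{S,f_0}$. Their values at $x$ differ by more than $2t$. So the two error probabilities of any estimator add up to at least the affinity of the two sample laws. Apply (9) with $\xi=g/f_0$ and $N=n$. $\square$

**Proof of Theorem 3.** We have $1/b\le|S|\le1/a$ and $\ln(1/h)\asymp\ln n$. By point 1 of Lemma 3, $\tau_n$ is well defined for large $n$, and $\tau_n\asymp h^\beta$. By the same point, for each fixed $\eta\in(0,1)$ there is $c>0$ such that
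$$\int_Se^{-I(x,(1+\eta)\tau_n)}dx\le n^{-c}h^D,\qquad\int_Se^{-I(x,(1-\eta)\tau_n)}dx\ge n^ch^D .\tag{10}$$
Multiplying $I$ by $1+o(1)$ changes $e^{-I}$ by a factor $n^{o(1)}$.

*Point 1.* Consider $n^{-1}\sum_ie^{-I(X_i,t)}$, an average of iid variables with values in $[0,1]$. With probability tending to one:

- at $t=(1+\eta)\tau_n$ it is at most $n^{-c/2}h^D$, by (10) and Markov's inequality;
- at $t=(1-\eta)\tau_n$ it is at least $an^ch^D/2$, by (10), Chebyshev's inequality and $nh^D\to\infty$.

Lemma 4 and the monotonicity of $\hat I(x,\cdot)$ then give $\hat\tau/\tau_n\to1$ in probability, uniformly on $\mathcal M$. Put $t'=(1+\epsilon/2)\tau_n$. With probability tending to one, $t'\le\hat t\le(1+2\epsilon)\tau_n$.

By (8) and monotonicity, it remains to show that, with probability tending to one, $q_1^x(Y-\bar f)<\hat I(x,t')$ for all $x\in S$. The left side depends on $x$ only through its block. In each block $G$ meeting $S$, choose $x_G\in G\cap S$ minimising $I(\cdot,t')$ to within $1$. By Lemmas 4 and 5, the probability of failure is at most
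$$\mathbb P(\Omega^c)+n^{o(1)}\sum_Ge^{-I(x_G,t')}.$$
The sets $S\cap B(x_G,s)$ have bounded overlap and volume at least $cs^D=h^Dn^{-o(1)}$. By point 4 of Lemma 3 and (10),
$$\sum_Ge^{-I(x_G,t')}\le n^{o(1)}h^{-D}\int_Se^{-I(y,t')}dy\le n^{-c+o(1)} .$$
This proves point 1.

*Point 2.* We use a prior with independent signs, following Korostelev (1993). Let $f_0=1/|S|$, $I=I_{S,f_0}$ and $t=(1-\epsilon/2)\tau_n(S,f_0)$.

Partition $\mathbb R^D$ into cubes of side $\Lambda=(2+2^{1/\gamma})R^2h$, and sort them into $2^D$ classes by the parity of their indices. One class carries at least a fraction $2^{-D}$ of $\int_Se^{-I(x,t)}dx$. In each cube of this class that meets $S$, choose $x_j\in S$ minimising $I(\cdot,t)$ to within $1$. The $x_j$ are $\Lambda$-separated, and (10) gives
$$\sum_je^{-I(x_j,t)}\ge n^{c-o(1)}.\tag{11}$$

Take $g_j$ from Lemma 6 at $x_j$, and put $f_\sigma=f_0+\sum_j\sigma_jg_j$ for signs $\sigma_j=\pm1$. We have $\|\nabla^mg_j\|\le L(R^2h)^\gamma$, and distinct supports are at least $2^{1/\gamma}R^2h$ apart. Hence $f_\sigma\in\Sigma$, and $(S,f_\sigma)\in\mathcal M$ for large $n$. Since $f_\sigma/f_0\to1$ uniformly, $\tau_n(S,f_\sigma)\sim\tau_n(S,f_0)$. So an estimator with error at most $(1-\epsilon)\tau_n(S,f_\sigma)$ has error at most $t$, and it determines all the signs.

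Let the signs be independent and uniform. The set $B_j=S\cap B(x_j,R^2h)$ has probability $\pi_j=f_0|B_j|$ whatever $\sigma$ is, and $n\pi_j\ge n^c$. By Bernstein's inequality, with probability tending to one every $B_j$ contains at most $N_j=\lceil(1+1/k)n\pi_j\rceil$ observations.

Condition on which observations fall in each $B_j$. The pairs formed by $\sigma_j$ and the observations in $B_j$ are then independent, and the other observations carry no information. The best probability of finding all the signs is $\prod_j(1-\alpha_j/2)$, where $\alpha_j$ is the affinity of the two laws of the observations in $B_j$.

Affinity decreases with the sample size. Apply (9) with $P_0$ uniform on $B_j$, $\xi=g_j/f_0$ and $N=N_j$. On the event above, this gives $\alpha_j\ge\exp(-(1+o(1))I(x_j,t))$. By (11), $\sum_j\alpha_j\to\infty$, so the product tends to $0$. $\square$

**Proof of Corollary 2.** Put $t=\tau_n$ and $\Theta=\frac n2t^{2+D/\beta}L^{-D/\beta}$. By scaling, (4) equals $\kappa_0\Theta/f(x)$ for $\mathbb R^D$. It equals $\kappa_1\Theta/f(x)$ for a half-space with $x$ on its boundary.

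Suppose that two ball-standard sets $S',S''$ contain $x$ and satisfy $|(S'\setminus S'')\cap B(x,Rh)|\le C(Rh)^{D+1}$. A near-minimiser $g$ for $S''$ is tame, so (6) gives $\mathcal E_{S'\cap B(x,Rh)}(g)\le\mathcal E_{S''}(g)+o(u)$. By point 3 of Lemma 3, $I_{S'}(x,t)\le(1+o(1))I_{S''}(x,t)$.

Within distance $2Rh$ of a boundary point, the two touching balls show that $S$ differs from its tangent half-space by a volume $O((Rh)^{D+1})$. The comparison therefore gives:

- $I(x,t)\sim\kappa_0\Theta/f(x)$ if $d(x,\partial S)>Rh$;
- $I(x,t)\ge(1-o(1))\kappa_1\Theta/f(x)$ if $d(x,\partial S)\le Rh$, by translating the tangent half-space at the nearest boundary point inward to $x$;
- $I(x,t)\sim\kappa_1\Theta/f(x)$ on $\partial S$, and hence, by point 4 of Lemma 3, whenever $d(x,\partial S)\le s$.

The strip of width $Rh$ along $\partial S$ has volume $O(Rh)$. The strip of width $s$ has volume at least $cs$ in any fixed neighbourhood of a boundary point. By the continuity of $f$ and $\Theta\asymp\ln n$,
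$$h^D=n^{o(1)}\Big(e^{-\kappa_0\Theta/\max_Sf}+h\,e^{-\kappa_1\Theta/\max_{\partial S}f}\Big).$$
Thus $\Theta\sim\ln(1/h)\max\{D\max_Sf/\kappa_0,\ (D-1)\max_{\partial S}f/\kappa_1\}$. Since $\ln(1/h)\sim\ln n/(2\beta+D)$, the result follows. $\square$

**Proof of Theorem 4.** We hide an increase of the density by removing a random fractal of the type introduced by Mandelbrot (1974).

*Construction.* Put $h_0=n^{-1/(2\beta+D)}$ and $t=Kh_0^\beta$. Let $M\ge5$ be an integer to be chosen, and put $w=M^D$. Choose $J$ so that $p=(1-1/w)^J\in[3t,6t]$. Let $\ell=C_1p^{1/\beta}$ with $C_1\ge2$. Set
$$Q_0=x+[-\ell/2,\ell/2]^D,\qquad G=[0,1]^D\setminus\big(x+(-\ell,\ell)^D\big),\qquad S_0=Q_0\cup G,\qquad f_0=1/|S_0| .$$

Split $Q_0$ into $w$ equal closed cubes. Declare one of them, chosen uniformly, to be *solid*; the others *survive*. Repeat independently in each surviving cube, for $J$ generations in all. Let $O$ be the union of the last survivors, so that $|O|=p\ell^D$. Let $S_O$ be the union of $G$ and all the solid cubes.

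Fix a smooth $\psi$ equal to $1$ on $[-1/2,1/2]^D$ and to $0$ outside $(-1,1)^D$, and put
$$f_1=f_0\Big(1+\frac p{1-p}\,\psi\Big(\frac{\cdot-x}\ell\Big)\Big).$$
Then $\int_{S_O}f_1=1$ and $f_1(x)\ge f_0+3t$. If $C_1=C_1(D,\beta,L)$ is large enough, then $f_1\in\Sigma$. For large $n$, both $f_0$ and $f_1$ take values in $[a,b]$.

*Ball-standardness.* Let $y\in S_O$, $r\le r_0$ and $\rho=r/(2\sqrt D)$.

- If $y\in G$, then $y$ lies in a box contained in $G$ with sides at least $1/4$. It therefore lies in a cube of side $\rho$ contained in $G\cap B(y,r/2)$.
- If $y\in Q_0$ and $\ell\le r/2$, apply the first case to a point of $G$ within distance $\ell$ of $y$.
- Otherwise, choose $j$ with $\ell M^{-j}\in(\rho/M,\rho]$. If $j\ge J$, then $y$ lies in a cube of this side inside a solid cube. If $j<J$, a generation-$j$ cube containing $y$ either lies in a solid cube or has a solid child.

In each case $S_O\cap B(y,r)$ contains a cube of side $\rho/M^2$. The same holds for $S_0$. So we may take $\delta=1/(4\sqrt DM^2)$. Let $\mathcal F_n$ consist of $(S_0,f_0)$ and the pairs $(S_O,f_1)$ with $x\in S_O$.

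*Point 1.* Let $P_0$ be the law of the sample under $(S_0,f_0)$. Let $\bar P$ be its law under $(S_O,f_1)$, averaged over $O$. For an independent copy $O'$ of $O$, direct integration gives
$$1+\chi^2(\bar P,P_0)=\mathbb E\Big(1+\frac\lambda n(\zeta-1)\Big)^n\le\mathbb Ee^{\lambda(\zeta-1)},\qquad \zeta=\frac{|O\cap O'|}{p^2\ell^D},\quad\lambda=\frac{nf_0\ell^Dp^2}{(1-p)^2}.$$
Here $\lambda\le CK^{2+D/\beta}$, with $C$ independent of $M$.

Let $Z_j\le w^j$ be the number of generation-$j$ cubes that survive in both constructions. Each has $w-2$ children surviving in both, plus one more with probability $1/w$, independently. The mean is $\theta=(w-1)^2/w$, and $\zeta=Z_J/\theta^J$. Hoeffding's lemma, applied to the increments of the martingale $Z_j/\theta^j$, gives
$$\mathbb Ee^{\lambda(\zeta-1)}\le\exp\Big(\frac{\lambda^2}8\sum_{j\ge0}\frac{w^j}{\theta^{2j+2}}\Big)=\exp\Big(\frac{\lambda^2}{8(\theta^2-w)}\Big).$$

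Choose $M$, independently of $n$, so that $\chi^2(\bar P,P_0)\le1/4$. The total variation distance is then at most $1/4$, so
$$P_0(T>f_0+t)+\bar P(T\le f_0+t)\ge3/4 .$$
Also $\mathbb P(x\notin S_O)\le p$. Hence some member of $\mathcal F_n$ has error probability at least $(3/4-p)/2$, which exceeds $1/4$ for large $n$.

*Point 2.* We have $\ell\ge2h_0$ and $|O|=o(h_0^D)$. So $E=S\cap B(x,h_0)$ fills at least half of the ball for large $n$. Let $\phi$ be the polynomial of degree at most $m$ such that $\int_E\phi P=P(x)$ for all polynomials $P$ of degree at most $m$. By (12) in the appendix, $\|\phi\|^2_{L^2(E)}\le Ch_0^{-D}$ with $C=C(D,\beta)$.

The local polynomial estimator $T_S=n^{-1}\sum_i\phi(X_i)\mathbb I_E(X_i)$ then has variance at most $Cb/(nh_0^D)$. By Taylor's formula, its bias is at most $CLh_0^\beta$. $\square$

## A Technical Lemmas

For uniform samples, estimates like the following are classical; see Bárány and Larman (1988) and Reitzner (2003). We need them for points that are not identically distributed.

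**Proposition 1.** *Let $H$ be the convex hull of $k\ge1$ independent points of $U$, each with $\mu$-density at least $1/2$. Let $\Delta(y)=\mu(\operatorname{conv}(H\cup\{y\})\setminus H)$. For $q\ge1$ and $\nu=2/(D+1)$,*
$$\mathbb E\,\mu(U\setminus H)^q\le Ck^{-q\nu},\qquad\int\mathbb E\Delta(y)^q\,d\mu(y)\le Ck^{-q-\nu},$$
*with $C=C(D,q)$.*

*Proof.* For a unit vector $w$, let $\Gamma(w,\theta)=\{z\in U:\langle z,w\rangle\ge\cos(\theta\wedge\pi)\}$. We use three elementary facts:

- $\mu(\Gamma(w,\theta))\asymp\theta^{D+1}$ for $\theta\le\pi$;
- $\Gamma(w,\theta)\subset\Gamma(w',\theta+\angle(w,w'))$;
- if $0\ne y\in\Gamma(w,\theta)$, then $\angle(w,y)\le2\theta$ and $1-\|y\|\le\theta^2/2$.

For $0<\|y\|<1$, let $\Theta(y)$ be the supremum of the $\theta$ for which some cap $\Gamma(w,\theta)$ contains $y$ and no sample point. Put $\Theta(y)=0$ if there is no such cap. By separation, $y\notin H$ implies $\Theta(y)>0$.

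If $z\in\operatorname{conv}(H\cup\{y\})\setminus H$, a closed half-space that contains $z$ and misses $H$ must contain $y$. So $z\in\Gamma(y/\|y\|,3\Theta(y))$, and $\Delta(y)\le C\Theta(y)^{D+1}$.

Let $\theta_j=\pi2^{-j}$ for $j\ge1$, and let $E_j(y)=\{\theta_j<\Theta(y)\le2\theta_j\}$. This event is empty unless $1-\|y\|\le2\theta_j^2$. Take a $(\theta_j/2)$-net, of bounded size, of the directions within angle $4\theta_j$ of $y$. On $E_j(y)$, the cap $\Gamma(w',\theta_j/2)$ contains no sample point for some $w'$ in the net. Hence $\mathbb P(E_j(y))\le C\exp(-ck\theta_j^{D+1})$. Therefore
$$\int\mathbb E\Delta^q\,d\mu\le C\sum_j\theta_j^{2+q(D+1)}e^{-ck\theta_j^{D+1}}\le Ck^{-q-\nu}.$$
By Minkowski's inequality,
$$\big(\mathbb E\,\mu(U\setminus H)^q\big)^{1/q}\le\sum_j\int\mathbb P(E_j(y))^{1/q}d\mu(y)\le C\sum_j\theta_j^2e^{-ck\theta_j^{D+1}/q}\le Ck^{-\nu}.\qquad\square$$

**Proposition 2.** *Let $E\subset B(x,\ell)$ with $|E|\ge c_0\ell^D$, and let $g\in\Sigma$. For $0\le j\le m$ and all $y$,*
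$$\|\nabla^jg(y)\|\le C\big(1+\ell^{-\beta-D/2}\|g\|_{L^2(E)}\big)(\ell+\|y-x\|)^{\beta-j},$$
*with $C=C(D,\beta,L,c_0)$. If $\ell=h$, $E$ is a union of cells and $n$ is large, then $\|g\|_{L^2(E)}$ may be replaced by $\|\bar g\|_{L^2(E)}$.*

*Proof.* Replacing $g$ by $\ell^{-\beta}g(x+\ell\,\cdot)$, we may assume $x=0$ and $\ell=1$. Polynomials of degree at most $m$ satisfy the Remez-type inequality
$$\|P\|:=\sup_U|P|\le C(D,m,c_0)\|P\|_{L^2(E)}.\tag{12}$$
Otherwise, compactness would give $P$ with $\|P\|=1$ and sets $E_i\subset U$ with $|E_i|\ge c_0$ and $\int_{E_i}P^2\to0$. This is impossible, because $|U\cap\{|P|\le\epsilon\}|\to0$ as $\epsilon\to0$.

Let $P$ be the Taylor polynomial of $g$ of degree $m$ at $0$. Then
$$\|\nabla^j(g-P)(y)\|\le L\|y\|^{\beta-j},\qquad\|\nabla^jP(y)\|\le C\|P\|(1+\|y\|)^{\beta-j}.$$
By (12), $\|P\|\le C(1+\|g\|_{L^2(E)})$, which proves the first claim.

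In the second case, $|P-\bar P|\le C2^{-k}\|P\|$ on $E$. So $\|P\|\le C(1+\|\bar g\|_{L^2(E)}+2^{-k}\|P\|)$, and the last term is absorbed for large $n$. $\square$

**Proposition 3.** *There is a smooth $\chi:\mathbb R^D\to[0,1]$, supported in $B(x,Rh)$ and with $\chi(x)=1$, such that $[\chi g]\le L+C/\ln R$ for every $g$ tame at $x$.*

*Proof.* We use a logarithmic cutoff. Rescale to $x=0$ and $h=1$. Write $\langle y\rangle=1+\|y\|$, and let $\epsilon$ denote any quantity of the form $C/\ln R$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ with $\varphi(0)=1$ and $\varphi=0$ on $[1,\infty)$. Put
$$\chi(y)=\varphi\Big(\frac{\ln(1+\|y\|^2)}{\ln(1+R^2)}\Big).$$
Then $\|\nabla^j\chi(y)\|\le\epsilon\langle y\rangle^{-j}$ for $1\le j\le m+1$. By Leibniz's rule, $\nabla^m(\chi g)=\chi\nabla^mg+\Psi$, where
$$\|\Psi(y)\|\le\epsilon\langle y\rangle^\gamma,\qquad\|\nabla\Psi(y)\|\le\epsilon\langle y\rangle^{\gamma-1}.$$

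Let $\|y\|\le\|z\|$. Use the bound on $\nabla\Psi$ if $\|y-z\|\le\langle z\rangle/2$, and the bound on $\Psi$ otherwise. In both cases $\|\Psi(y)-\Psi(z)\|\le\epsilon\|y-z\|^\gamma$.

The increment of $\chi\nabla^mg$ between $y$ and $z$ is
$$\chi(z)\big(\nabla^mg(z)-\nabla^mg(y)\big)+\big(\chi(z)-\chi(y)\big)\nabla^mg(y).$$
The first term has norm at most $L\|y-z\|^\gamma$. Since $\chi$ is radial and $\ln(1+v)\le v^\gamma/\gamma$,
$$|\chi(z)-\chi(y)|\le\epsilon\ln\frac{\langle z\rangle}{\langle y\rangle}\le\epsilon\,\frac{\|y-z\|^\gamma}{\langle y\rangle^\gamma}.$$
As $\|\nabla^mg(y)\|\le C\langle y\rangle^\gamma$, the second term has norm at most $\epsilon\|y-z\|^\gamma$. $\square$

The last proposition is the classical counting argument for porous sets.

**Proposition 4.** *There are $C$ and $\eta_0>0$, depending only on $D$ and $\delta$, with the following property. If $S$ is $(r_0,\delta)$-ball standard, a cube of side at most $r_0$ has at most $C2^{k(D-\eta_0)}$ mixed dyadic subcubes of generation $k$.*

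*Proof.* Consider a cube with side $\ell\le r_0$ and centre $z$. If $B(z,\ell/5)$ contains a point $y\in S$, then $B(y,\ell/5)$ contains a ball of radius $\delta\ell/5$ lying in $S$. Otherwise $B(z,\ell/5)$ misses $S$.

Fix $k_0$ with $2^{-k_0}\sqrt D\le\delta/5$. In both cases, some subcube of generation $k_0$ is not mixed, and neither are its descendants. By iteration, the proportion of mixed cubes in generation $k$ is at most $(1-2^{-k_0D})^{\lfloor k/k_0\rfloor}$. $\square$
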